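\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\K}{\bm{K}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\V}{\bm{V}}
\newcommand{\B}{\bm{B}}
\newcommand{\R}{\bm{R}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Kbh}{\widehat{\bm{K}}}

\begin{document}
\title{A Short Proof of Dominance for the Multivariate Hypergeometric Distribution with Aggregated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamura showed that a Bayes estimator of multivariate hypergeometric parameters is improved by a second, aggregated sample, provided that the samples are large enough. This note gives a short proof of his theorem by counting pairs of individuals. The proof yields the exact risk difference, and hence a necessary and sufficient condition for dominance for every population size.

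\par\vspace{4mm}
\noindent
{\it Key words and phrases:} aggregated sample, dominance, exchangeability, sampling without replacement.
\end{abstract}

\section{Introduction}
The category counts of a sample drawn without replacement follow the multivariate hypergeometric distribution, for which Johnson, Kotz and Balakrishnan (1997) is a standard reference. Minimax estimation in hypergeometric models goes back to Hodges and Lehmann (1950), Trybula (1958) and Wilczynski (1985). Whether a Bayes estimator benefits from extra data that record only subgroup totals was studied by Hamura (2021) for Poisson counts, by Hamura (2022a) for multinomial counts, and by Hamura (2022b) for hypergeometric counts.

The purpose of this note is to simplify the proof of the main result of Hamura (2022b), restated as Theorem \ref{thm:dominance} below. The only earlier proof known to us is the original one.\footnote{We refer throughout to the arXiv version. We have not seen the journal version, doi:10.1007/s42081-023-00224-z.} It evaluates the risk of each cell from the conditional mean and variance of the second sample, sums over the cells, inserts the mean and variance of the first sample, applies Jensen's inequality, and reduces the resulting rational expression.

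We instead read both samples off one random ordering of the population. The difference of the losses is then a sum over pairs of positions, and all pairs of distinct positions have the same distribution. It remains only to count them, so no conditioning and no hypergeometric moment formula is needed. The underlying device, which finds the common mixed moment of an exchangeable sequence by squaring its constant total, is classical (see, for example, Section 1 of Aldous (1985)); Duan (2021) also treats the hypergeometric covariance by symmetry. What we add is the observation that it applies directly to the whole loss difference.

\section{The Problem}
\label{sec:problem}
The model is that of Hamura (2022b). A population of known size $K$ has $m$ subgroups, each made up of $n$ cells. Cell $(i,j)$ contains $K_{i,j}$ individuals, and the unknown array $\K=(K_{i,j})$ ranges over the set $\Theta$ of $m\times n$ arrays of nonnegative integers with sum $K$. A dot in a subscript denotes summation, as in $K_{i,\cdot}=\sum_{j=1}^n K_{i,j}$.

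Let $L$ and $L'$ be positive integers with $L+L'\le K$. Two successive samples, of sizes $L$ and $L'$, are drawn without replacement. Equivalently, the individuals are placed in uniformly random order, and one observes $\X=(X_{i,j})$ and $\Y=(Y_i)$, where
\begin{itemize}
\item $X_{i,j}$ counts the members of cell $(i,j)$ in positions $1,\dots,L$;
\item $Y_i$ counts the members of subgroup $i$ in positions $L+1,\dots,L+L'$.
\end{itemize}
The first block is a uniform subset of the population and, given it, the second is a uniform subset of the rest. Thus, on its support, the joint mass function is
\[
\frac{\prod_{i,j}\binom{K_{i,j}}{x_{i,j}}}{\binom{K}{L}}\times
\frac{\prod_{i}\binom{K_{i,\cdot}-x_{i,\cdot}}{y_i}}{\binom{K-L}{L'}},
\]
which is how Hamura specifies the model.

The risk of an estimator $\bm{d}=(d_{i,j})$ is $E\|\bm{d}-\K\|^2=E\sum_{i,j}(d_{i,j}-K_{i,j})^2$. One estimator dominates another if its risk is no larger at any point of $\Theta$ and is smaller at some point.

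\section{Bayesian Estimators}
Give $\K$ the multinomial prior with $K$ trials and equal cell probabilities $1/(mn)$. The following formulas are the symmetric case of Proposition 3.1 of Hamura (2022b). Section \ref{sec:dominance} uses them only as definitions. For completeness we derive them by the usual prediction argument for finite populations (see, for example, Ericson (1969)).

\begin{prp}
\label{prp:estimator}
The Bayes estimators $\Kbh(\X,\Y)$, based on both samples, and $\Kbh(\X)$, based on the first, have entries
\[
\Kh_{i,j}(\X,\Y)=X_{i,j}+\frac{Y_i}{n}+\frac{K-L-L'}{mn},
\qquad
\Kh_{i,j}(\X)=X_{i,j}+\frac{K-L}{mn}.
\]
\end{prp}

\noindent
{\bf Proof.} \ Under the prior, the cells at the $K$ positions are independent and uniform. The first formula is therefore the conditional mean of $K_{i,j}$ given the cells at the first $L$ positions and the subgroups at the next $L'$. As it depends only on $(\X,\Y)$, it equals $E[K_{i,j}\mid\X,\Y]$. Conditioning on the first $L$ cells alone gives the second formula.
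\hfill$\Box$

\section{Dominance}
\label{sec:dominance}
From now on $\K$ is fixed, and expectations are taken over the random ordering. Write
\[
\Delta=E\|\Kbh(\X,\Y)-\K\|^2-E\|\Kbh(\X)-\K\|^2,
\qquad
S=\sum_{i=1}^m\Big(K_{i,\cdot}-\frac{K}{m}\Big)^2 .
\]

\begin{thm}[Hamura (2022b)]
\label{thm:dominance}
Let $m\ge2$, $L\le K-2$ and $L'\ge1$. The condition $2L+L'\ge K$ is sufficient for $\Kbh(\X,\Y)$ to dominate $\Kbh(\X)$. When $m$ divides $K$, it is also necessary.
\end{thm}

The proof shows that $\Delta$ is a strictly decreasing affine function of $S$. This also gives Hamura's remark that $\Delta$ is largest when the subgroups have equal sizes.

\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:dominance}.} \ If the individual in position $t$ belongs to subgroup $i$, let $\V_t\in\mathbb{R}^m$ be the $i$th unit vector minus $(1/m,\dots,1/m)$. Then $\V_t\cdot\V_t=a$, where $a=1-1/m>0$. By symmetry, $E[\V_s\cdot\V_t]$ has the same value $c$ for all $s\ne t$. Since $\sum_{t=1}^K\V_t$ is the nonrandom vector $(K_{i,\cdot}-K/m)_{i=1}^m$, expanding its squared length gives
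\begin{equation}
S=K\{a+(K-1)c\}. \label{eq:total}
\end{equation}

Put $\B=\sum_{t=L+1}^{L+L'}\V_t$ and $\R=\sum_{t=L+1}^{K}\V_t$. In row $i$, the residuals $K_{i,j}-\Kh_{i,j}(\X)$ add up to $K_{i,\cdot}-X_{i,\cdot}-(K-L)/m=R_i$. Passing to $\Kbh(\X,\Y)$ subtracts $(Y_i-L'/m)/n=B_i/n$ from each of these $n$ residuals, and so changes their sum of squares by $(B_i^2-2B_iR_i)/n$. Each of the $L'$ terms of $\B$ is paired with itself and $L'-1$ other terms in $\B\cdot\B$, and with itself and $K-L-1$ other terms in $\B\cdot\R$. Hence
\begin{align*}
n\Delta&=E[\B\cdot\B]-2E[\B\cdot\R]\\
&=L'\{a+(L'-1)c\}-2L'\{a+(K-L-1)c\}=-L'(a+rc),
\end{align*}
where $r=(K-L-1)+(K-L-L')\ge1$. Substituting $c=(S/K-a)/(K-1)$ from (\ref{eq:total}), we obtain
\begin{equation}
\Delta=\frac{L'}{n(K-1)}\Big\{a(K-2L-L')-\frac{rS}{K}\Big\}. \label{eq:exact}
\end{equation}

If $2L+L'\ge K$, then $\Delta\le0$ on $\Theta$. Moreover $\Delta<0$ whenever $S>0$, for instance when one subgroup contains the whole population. If $2L+L'<K$ and $m$ divides $K$, then subgroups of equal size give $S=0$ and $\Delta>0$.
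\hfill$\Box$

\bigskip

Formula (\ref{eq:exact}) also decides the cases that the theorem leaves open.

\begin{cor}
\label{cor:exact}
Let $m\ge2$, $L\le K-2$ and $L'\ge1$, and let $\rho$ be the remainder of $K$ on division by $m$. Then $\Kbh(\X,\Y)$ dominates $\Kbh(\X)$ if and only if
\[
(m-1)K(K-2L-L')\le\rho(m-\rho)(2K-2L-L'-1).
\]
\end{cor}

\noindent
{\bf Proof.} \ The integers $u_i=K_{i,\cdot}-\lfloor K/m\rfloor$ add up to $\rho$ and satisfy $u_i^2\ge u_i$. Hence
\[
S=\sum_{i=1}^m u_i^2-\frac{\rho^2}{m}\ge\frac{\rho(m-\rho)}{m},
\]
with equality exactly when every $u_i$ is $0$ or $1$. Equality holds at some point of $\Theta$, and it fails when one subgroup contains all $K\ge3$ individuals. So $\Delta$ is not constant, and dominance is equivalent to $\max_{\Theta}\Delta\le0$. Setting $S=\rho(m-\rho)/m$ in (\ref{eq:exact}) gives the stated inequality.
\hfill$\Box$

\section{Discussion}
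The random ordering explains the threshold $2L+L'=K$. The proof gives $n\Delta=E\|\R-\B\|^2-E\|\R\|^2$, where $\R-\B$ is the sum of the $\V_t$ over the $K-L-L'$ unsampled positions. When the subgroups have equal sizes, $-\R$ is the sum over the first $L$ positions. The two sums then have the same distribution if $K-L-L'=L$, and the risks coincide.

The divisibility assumption in the necessity part of Theorem \ref{thm:dominance} cannot be dropped. If $m$ does not divide $K$, then $\rho(m-\rho)\ge m-1$, and Corollary \ref{cor:exact} shows that dominance already holds when $2L+L'=K-1$.

\end{document}
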